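# On the signal length needed for the stable recovery of convolutional linear networks with non-zero kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malgouyres proved that a convolutional linear network with non-zero kernels is stably recoverable when the contributions of its paths never overlap. For depth $H$ and $k$ freely usable taps per edge, this condition requires signals of length at least $k^H$. We determine how far this length can be reduced when the tap positions may be designed.

For a fixed graph and non-zero kernels, the shortest length allowing stable recovery up to rescaling is of order $k^{\sigma/(\sigma-1)}$. Here $\sigma$ is the strength of the graph obtained by merging the leaves with the root. For fully connected networks, the exponent is $H$ with one channel and less than $2$ with two channels or more. If translations of the features are also disregarded, the shortest length allowing identifiability is of order $k^{\lambda/(\lambda-1)}$, where $\lambda$ is the edge connectivity of the merged graph. The lower bounds persist under node permutations and for kernels with at most two non-zero entries.

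Our stability constants depend on the graph and on the ratio between kernel norms. They depend on $k$ at the optimal length, and become independent of $k$ at a length $O(k)$ times larger.

## 1. Introduction

### 1.1 The stability property and the signal length

The features of a trained network can only be interpreted if the risk determines the parameters stably. For convolutional linear networks, Malgouyres [11] guarantees this under a condition on the architecture: the impulse response obtained by setting the admissible weights to $1$ must take its values in $\{0,1\}$. We call this the *non-overlap condition*.

The condition is also presented in [11] as necessary. However, the necessity argument uses parameters that vanish outside a single path, whereas the stability theorem assumes that no kernel vanishes. We ask what is really needed under this last hypothesis.

**Informal theorem 1. Optimal signal length.** *Fix the graph. Let every edge carry $k$ taps, whose positions we may choose, and consider parameters with non-zero kernels. Up to factors depending only on the graph:*

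- *the shortest signal length allowing stable recovery up to rescaling, or merely identifiability up to rescaling, is $k^{\rho}$;*
- *the shortest length allowing identifiability up to rescaling and translation is $k^{\rho_0}$.*

*The exponents are defined in (2). They do not change if node permutations are disregarded too, or if the kernels have at most two non-zero entries.*

For a fully connected network of depth $H$ with $W$ channels, the exponents of $k$ are as follows.

| | Non-overlap condition | Optimal, up to rescaling | Optimal, up to rescaling and translation |
|---|---|---|---|
| $W=1$ | $H$ | $H$ | $2$ |
| $W=2$ | $H$ | $2-1/H$ | $3/2$ |
| any $W$ | $H$ | $1+\frac{H-1}{(W-1)(H-1)+1}$ | $1+1/W$ |

The length required in [11] is thus optimal for one channel. For $W\ge2$, it can be replaced by a polynomial in $H$, $W$ and $k$ (Proposition 3). This has a cost: for bounded $W$ and $k\ge 3$, the length and the stability constant cannot both be subexponential in $H$ (Theorem 6).

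### 1.2 Existing results

The closest works are [12], which introduces the non-overlap condition, and [11], which adapts it to sparse models and raises the question of node permutations. We know of no earlier determination of the optimal length for general graphs.

The geometry of linear convolutional networks is studied through polynomial multiplication in [9]. For polynomial activations, generic identifiability up to rescaling and translation is studied in [7]. Our guarantees hold for every parameter with non-zero kernels. This matters under a sparsity prior, because sparse kernels are not generic. Graph conditions for identifiability are also known for dynamic networks [8], where internal nodes are excited or measured. Here there is a single input and a single output.

Several ideas in the proofs are borrowed.

- Isolating monomials by weights and Kronecker substitution is standard in polynomial identity testing [1].
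- Describing a network modulo rescaling by a basis of paths appears in [13].
- Spanning trees are used to exclude motions in rigidity theory [16].
- Theorem 6 uses the classical fractional moment method. The scale $H/W$ is familiar for products of random matrices [6].

### 1.3 The considered networks

We use the model of [11, Section 4]. The graph $\mathcal G$ is directed and acyclic. It has leaves, one root, a set $\mathcal V$ of hidden nodes and a set $\mathcal E$ of edges. A *path* runs from a leaf to the root, and $\mathcal P$ is the set of paths. Every edge lies on a path, and every path has $H\ge2$ edges. The depth of an edge or of a node is counted from the leaves.

Signals are indexed by $\mathbb Z_N$ and convolutions are circular. Each edge $e$ has a set $\mathcal S_e\subset\mathbb Z_N$ of $k\ge2$ *taps*. A parameter $\mathbf w=(w_e)_{e\in\mathcal E}$ consists of real kernels with $\operatorname{supp} w_e\subset\mathcal S_e$. It is *non-degenerate* if no $w_e$ is zero. All the leaves receive the same input $x$, and the output is $F_{\mathbf w}*x$, where
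$$F_{\mathbf w}=\sum_{(e^1,\dots,e^H)\in\mathcal P}w_{e^1}*\cdots*w_{e^H}.$$

A sparsity model restricts the supports of the kernels inside the sets $\mathcal S_e$. Our positive results impose no such restriction, so they hold for every model. Our lower bounds apply to every model containing the very sparse parameters that they exhibit.

### 1.4 The notions of recovery

Let $\overline{\mathcal G}$ be the multigraph obtained by merging the leaves and the root into one node $o$. We write $\mathbf 1_s$ for the Dirac mass at $s$. Given $\alpha_v\ne0$ and $\phi_v\in\mathbb Z_N$, with $\alpha_o=1$ and $\phi_o=0$, the transformation
$$w'_e=\frac{\alpha_u}{\alpha_v}\,\mathbf 1_{\phi_u-\phi_v}*w_e,\qquad e=(u,v),\tag{1}$$
preserves $F_{\mathbf w}$. We call it a *rescaling* if $\phi=0$, and a *rescaling and translation* in general. On non-degenerate parameters, rescaling is the equivalence used in [11].

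Throughout, $\|\cdot\|$ is the Euclidean norm. Set
$$P(\mathbf w^p)=\bigotimes_{e\in p}w_e,\qquad D(\mathbf w,\mathbf w')^2=\sum_{p\in\mathcal P}\|P(\mathbf w^p)-P(\mathbf w'^p)\|^2.$$
For non-degenerate $\mathbf w$, we have $D(\mathbf w,\mathbf w')=0$ exactly when $\mathbf w'$ is a rescaling of $\mathbf w$.

**Definition 1. Stable taps.** Let $R\ge1$. The taps are *$(R,C)$-stable* if, for all $\varepsilon>0$, all $\mathbf w$ with $\varepsilon\le\|w_e\|\le R\varepsilon$ for every $e$, and all $\mathbf w'$,
$$C\|F_{\mathbf w}-F_{\mathbf w'}\|\le\varepsilon^H\quad\Longrightarrow\quad D(\mathbf w,\mathbf w')\le C\|F_{\mathbf w}-F_{\mathbf w'}\|.$$
They are *stable* if such a $C$ exists for every $R$.

The competitor $\mathbf w'$ is arbitrary. In particular, stable taps make every non-degenerate parameter identifiable up to rescaling.

For comparison, suppose that the sparsity model allows one arbitrary tap on each edge. There are $|\mathcal P|k^H$ ways to choose a path and one tap on each of its edges. Any two such choices lie in the union of two admissible supports, so the non-overlap condition forces their sums to differ. It therefore gives $C=1$ and requires $N\ge|\mathcal P|k^H$.

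## 2. Notations and preliminaries

Cuts and spanning trees of $\overline{\mathcal G}$ ignore orientations. Let $\lambda$ be the edge connectivity of $\overline{\mathcal G}$. For a partition $\Pi$ of its nodes into at least two parts, let $\mathcal E(\Pi)$ be the set of edges joining different parts. The *strength* $\sigma$ and the two exponents are
$$\sigma=\min_\Pi\frac{|\mathcal E(\Pi)|}{|\Pi|-1},\qquad \rho=\frac{\sigma}{\sigma-1},\qquad\rho_0=\frac{\lambda}{\lambda-1}.\tag{2}$$
The graph $\overline{\mathcal G}$ is connected and each of its edges lies on a cycle. Hence $\sigma>1$, $\lambda\ge2$ and $\rho_0\le2$.

**Theorem 1. Packing of spanning trees, see [14, 17].** *A multigraph has $a$ edge-disjoint spanning trees if and only if every partition $\Pi$ of its nodes is crossed by at least $a(|\Pi|-1)$ edges.*

Let $a>b\ge1$ be integers with $a/b\ge\rho$, that is, $(a-b)\sigma\ge a$. Apply Theorem 1 after replacing each edge by $a-b$ parallel copies. We obtain spanning trees $T_1,\dots,T_a$ of $\overline{\mathcal G}$ such that every edge is missed by at least $b$ of them. We can therefore fix sets $J(e)\subset\{1,\dots,a\}$ with
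$$|J(e)|=b,\qquad j\in J(e)\ \Longrightarrow\ e\notin T_j.\tag{3}$$

Polynomials are evaluated on powers of the unit circle $\mathbb T$, equipped with the uniform probability. Thus $\|f\|^2=\mathbb E|f|^2$ is also the squared norm of the coefficients of $f$.

**Theorem 2. Mahler's inequality, see [10].** *If $f$ has $\ell$ variables and degree less than $L$ in each, the sum of the moduli of its coefficients is at most $2^{\ell(L-1)}\exp(\mathbb E\log|f|)$.*

When $\|f\|=1$, we have $\mathbb E\log^+|f|\le1/2$, so Theorem 2 gives $\mathbb E\log^-|f|\le\ell L$. By Markov's inequality, for $0<\tau<1$,
$$\mathbb P\big(|f|<e^{-\ell L/\tau}\|f\|\big)\le\tau.\tag{4}$$

A subset of $\mathbb Z^\ell$ is a *Sidon set* if every non-zero vector is a difference of two of its elements in at most one way. We need the following case of Nazarov's theorem on lacunary series.

**Theorem 3. Nazarov's inequality, see [15, Chapter 3].** *For $0<\tau<1$, there is $\gamma_*(\tau)>0$, depending only on $\tau$, with the following property. If the exponents of a one-variable polynomial $f$ form a Sidon set and $E\subset\mathbb T$ has measure at least $\tau$, then $\int_E|f|^2\ge\gamma_*(\tau)^2\|f\|^2$.*

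Taking for $E$ a sublevel set of $|f|$ gives
$$\mathbb P\big(|f|<\gamma_*(\tau)\|f\|\big)\le\tau.\tag{5}$$
Inequality (5) extends to Sidon sets in $\{0,\dots,L-1\}^\ell$. Indeed, for fixed $z\in\mathbb T^\ell$, the polynomial $Z\mapsto f(z_1Z,z_2Z^{2L},\dots,z_\ell Z^{(2L)^{\ell-1}})$ has norm $\|f\|$ and Sidon exponents. It suffices to apply (5) to it and to average over $z$.

## 3. General conditions on the signal length

### 3.1 Sufficient and necessary lengths

**Theorem 4. Sufficient length.** *For every $\mathcal G$ there is $c>0$ such that the following holds for all $k\ge2$. In Item 2, $c$ also depends on $t>0$.*

1. *If $N\ge ck^\rho$, there are taps that are $(R,e^{ck}R^{H|\mathcal E|})$-stable for all $R\ge1$.*
2. *If $N\ge ck^{\rho+t}$, there are taps that are $(R,k^cR^{H|\mathcal E|})$-stable for all $R\ge1$.*
3. *If $N\ge ck^{\rho+1}$, there are taps that are $(R,cR^{H|\mathcal E|})$-stable for all $R\ge1$.*
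4. *If $N\ge ck^{\rho_0}$, there are taps for which $F_{\mathbf w}=F_{\mathbf w'}$, with $\mathbf w$ non-degenerate, implies (1) for some $\alpha$ and $\phi$.*

The two main steps of the proof are in Sections 3.2 and 3.3. They are assembled in Appendix A. The next theorem shows that Items 1 and 4 give the optimal orders of $N$. A permutation of the nodes acts on $\mathbf w$ by permuting kernels of equal depth, and we allow all such permutations.

**Theorem 5. Necessary length.** *Consider any taps.*

1. *If $N<k^\rho$, there are $\mathbf w,\mathbf w'$, all of whose kernels are Dirac masses, that satisfy $F_{\mathbf w}=F_{\mathbf w'}$ and are not related by rescaling. If $N<k^\rho/|\mathcal E|!$, they can be chosen not to be related by rescaling and permutation.*
2. *If $N<k^{\rho_0}$, there are non-degenerate $\mathbf w,\mathbf w'$, with at most two non-zero entries per kernel, that satisfy $F_{\mathbf w}=F_{\mathbf w'}$ and are not related by rescaling, translation and permutation.*

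**Proof.** *Item 1.* Let $\Pi$ attain the minimum in (2). Put $A=\mathcal E(\Pi)$ and $m=|\Pi|-1$, so that $|A|=\rho(|A|-m)$. Consider the parameters $w_e=\mathbf 1_{s_e}$, where $s_e\in\mathcal S_e$ is fixed for $e\notin A$ and free for $e\in A$. They correspond to $k^{|A|}$ points of $\mathbb Z_N^A$.

Let $\Gamma\subset\mathbb Z_N^A$ be the subgroup of the vectors $(\phi_u-\phi_v)_{(u,v)\in A}$, where $\phi$ is constant on each part of $\Pi$ and $\phi_o=0$. Since $\overline{\mathcal G}$ is connected, $|\Gamma|=N^m$. Two parameters in the same coset of $\Gamma$ are related by (1), so they have the same response. Some coset contains at least
$$\frac{k^{|A|}}{N^{|A|-m}}=\Big(\frac{k^\rho}{N}\Big)^{|A|-m}$$
of our parameters. This number exceeds $1$ under the first hypothesis and $|\mathcal E|!$ under the second. Rescaling does not move supports, and there are at most $|\mathcal E|!$ permutations. Both claims follow.

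*Item 2.* Let $A$ be a cut with $\lambda$ edges, and let $U$ be its side not containing $o$. Since $k^\lambda>N^{\lambda-1}$, two points of $\prod_{e\in A}\mathcal S_e$ differ by a constant vector. Thus there are $d\neq0$ and taps $s_e$ such that $s_e+d\in\mathcal S_e$ for all $e\in A$. Choose $s_e\in\mathcal S_e$ arbitrarily on the other edges.

Start from the kernels $\mathbf 1_{s_e}$. Define $\mathbf w$ by convolving with $\mathbf 1_0+\mathbf 1_d$ the kernels of the edges entering $U$. Define $\mathbf w'$ in the same way with the edges leaving $U$. Every path enters and leaves $U$ equally often, so $F_{\mathbf w}=F_{\mathbf w'}$.

Let $h$ be the smallest depth of a node of $U$. Some edge of depth $h$ enters $U$, and none leaves it. At depth $h$, the parameter $\mathbf w$ therefore has a kernel with two non-zero entries, while $\mathbf w'$ has none. Rescalings, translations and permutations preserve this distinction. ∎

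### 3.2 Recovering scalar weights from overlapping paths

We first treat networks with one complex weight $c_e$ and one delay $\theta_e$ per edge. For a sequence of edges $p$, write $c_p=\prod_{e\in p}c_e$ and $\theta(p)=\sum_{e\in p}\theta_e$. The response at time $i$ is
$$\Phi_i(c)=\sum_{p\in\mathcal P:\ \theta(p)=i}c_p .$$
For non-zero complex numbers, $x\simeq_m x'$ means that $x=x'\exp(\epsilon)$ for some $\epsilon\in\mathbb C$ with $|\epsilon|\le m$.

Select one outgoing edge at every hidden node. Let $\omega_v$ be the route from $v$ to the root along selected edges, which is empty if $v$ is the root. There are $\beta=|\mathcal E|-|\mathcal V|$ unselected edges.

**Proposition 1. Short delays determine the weights.** *There are delays $\theta_e\in\{0,\dots,\beta\}$ with the following property. Let $c,c'\in\mathbb C^{\mathcal E}$ satisfy $0<\nu\le|c_e|\le1$ for all $e$, and $|\Phi_i(c')-\Phi_i(c)|\le\zeta$ for all $i$. Put $K=7|\mathcal P|\nu^{-H}$ and assume $m:=K^\beta\zeta\le1/2$. Then no $c'_e$ vanishes, and for every edge $e=(u,v)$,*
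$$\frac{c'_e}{c_e}\simeq_{4m}\frac{g_u}{g_v},\qquad\text{where } g_o=1\text{ and } g_v=\prod_{f\in\omega_v}\frac{c'_f}{c_f}\text{ for }v\in\mathcal V.$$

**Proof.** Number the unselected edges $e_1,\dots,e_\beta$ by non-decreasing depth. They include all the edges of depth $1$. A *prefix* is a non-empty initial segment of a path, and its *index* is the number of its last unselected edge. Let $\iota(u)$ be the smallest index of a prefix ending at $u$, with $\iota(u)=0$ for a leaf. Give the delay $0$ to the selected edges, and set
$$\theta_{e_i}=i-\iota(u)\qquad\text{for }e_i=(u,v).$$
The numbering ensures that $\iota(u)<i$.

We claim that the delay of a prefix is at least its index, and that equality holds for exactly one of the prefixes sharing its endpoint and its index. We argue by induction on the length. A prefix of index $i$ has the form $\pi e_i\omega$, where $\omega$ consists of selected edges and is determined by $i$ and the endpoint. Its delay is $i+\theta(\pi)-\iota(u)$. If $u$ is a leaf, then $\pi$ is empty and the claim is clear. Otherwise, by induction, $\theta(\pi)\ge\iota(u)$, with equality for exactly one $\pi$. This proves the claim.

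Hence exactly one path $p_i$ has index $i$ and delay $i$. All the other paths of delay $i$ have smaller index.

Put $r_e=c'_e/c_e$. We show by induction on $i$ that $|r_p-1|\le K^i\zeta$ for every path $p$ of index at most $i$. From
$$\Phi_i(c')-\Phi_i(c)=\sum_{\theta(p)=i}c_p(r_p-1)$$
we obtain
$$|r_{p_i}-1|\le\nu^{-H}|\mathcal P|K^{i-1}\zeta=K^i\zeta/7=:\mu .$$
Write $p_i=\pi_0e_i\omega_v$, and let $p=\pi e_i\omega_v$ be another path of index $i$. Then $u$ is hidden, and
$$r_p\,r_{\pi_0\omega_u}=r_{p_i}\,r_{\pi\omega_u}.$$
The paths $\pi_0\omega_u$ and $\pi\omega_u$ have index less than $i$, so their ratios are within $K^{i-1}\zeta\le\mu$ of $1$. Therefore $|r_p-1|\le(3\mu+\mu^2)/(1-\mu)\le7\mu$, which completes the induction.

Thus $|r_p-1|\le m\le1/2$ for all paths. It follows that $r_p\simeq_{2m}1$ and that no $r_e$ vanishes. Finally, let $e=(u,v)$. If $u$ is a leaf, then $r_eg_v/g_u=r_{e\omega_v}$. Otherwise, $r_eg_v/g_u=r_{\pi e\omega_v}/r_{\pi\omega_u}$ for any prefix $\pi$ ending at $u$. ∎

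### 3.3 Recovering the kernels

Suppose that each edge has a set $A_e\subset\{0,\dots,L-1\}^\ell$ of $k$ exponents. We encode these sets as taps in base $B=HL$:
$$\mathcal S_e=\Big\{\theta_eB^\ell+\sum_{j=1}^\ell n_jB^{j-1}\ :\ \mathbf n\in A_e\Big\},\qquad N\ge H|\mathcal E|\,(HL)^\ell .\tag{6}$$
Adding $H$ taps along a path creates no carry in the first $\ell$ digits. It creates no wrap-around either, because $H\beta+1\le H|\mathcal E|$.

Identify $w_e$ with the polynomial $q_e$ that has the same coefficients and has its exponents in $A_e$. The entries of $F_{\mathbf w}$ are then the coefficients of the polynomials $\Phi_i(q)$, so
$$\|F_{\mathbf w}-F_{\mathbf w'}\|^2=\sum_i\|\Phi_i(q)-\Phi_i(q')\|^2.\tag{7}$$

Applied at each point of the torus, Proposition 1 recovers the polynomials up to a function $g_v$ at each node. The trees in (3) force these functions to be constant: if a variable is absent from all the edges of a spanning tree, no $g_v$ can depend on it. The next statement makes this quantitative. In it, $D$ is computed from the coefficients.

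**Proposition 2. Rigidity of the rescaling.** *Let $a,b$ and $J(e)$ be as in (3). Consider $a$ blocks of variables $z=(z_1,\dots,z_a)\in(\mathbb T^d)^a$. Let $q_e,q'_e$ be complex polynomials involving only the blocks in $J(e)$, with $1/R\le\|q_e\|\le1$. Put $M=(a+1)(2|\mathcal E|+1)$. Assume that, for some $\gamma,\tau\in(0,1)$ and every edge $e$:*

- *(i) $\mathbb P(|q_e|<\gamma\|q_e\|)\le\tau$;*
- *(ii) $\mathbb P(|f|\ge\gamma\|f\|)>M\tau$ for every $f$ in the complex span of $q_e$ and $q'_e$.*

*There is $C_1$, depending only on $\mathcal G$, $a$ and $\tau$, such that $C=C_1(R/\gamma)^{H|\mathcal E|}$ has the following property. If $\sum_i\|\Phi_i(q)-\Phi_i(q')\|^2\le\zeta^2$ and $C\zeta\le1$, then $D(q,q')\le C\zeta$.*

**Proof.** Put $\nu=\sqrt\tau\,\gamma/R$, $K=7|\mathcal P|\nu^{-H}$ and $m=K^\beta\zeta$. Since $H\beta+1\le H|\mathcal E|$, we can choose $C_1$ so that
$$C\ge \frac{80\,aH|\mathcal V|\sqrt{|\mathcal P|}\,K^\beta}{\gamma\sqrt\tau}.$$
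The hypothesis $C\zeta\le1$ then implies all the smallness conditions used below.

Call $z$ *good* if $\gamma/R\le|q_e(z)|\le\tau^{-1/2}$ for all $e$, and $|\Phi_i(q)(z)-\Phi_i(q')(z)|\le\tau^{-1/2}\zeta$ for all $i$. By (i) and Markov's inequality, $z$ is good with probability at least $1-(2|\mathcal E|+1)\tau$. At a good point, apply Proposition 1 to $\sqrt\tau q_e(z)$ and $\sqrt\tau q'_e(z)$. This gives
$$\frac{q'_e(z)}{q_e(z)}\simeq_{4m}\frac{g_u(z)}{g_v(z)},\qquad g_o(z)=1.\tag{8}$$

Suppose that two good points $z,z'$ differ only in block $j$. By (3), for $e\in T_j$, the left side of (8) is the same at both points. Following $T_j$ from $o$, we get
$$g_v(z)\simeq_{8|\mathcal V|m}g_v(z')\qquad\text{for all }v.\tag{9}$$

Now draw $z$ and $z^*$ independently, and pass from $z$ to $z^*$ by changing one block at a time. Each of the $a+1$ points visited is uniform, so they are all good with probability at least $1-M\tau$. This number is positive by (ii). We can therefore fix a good $z^*$ for which the set $\Omega$ of successful $z$ has measure at least $1-M\tau$.

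Define
$$\tilde q_e=\frac{g_v(z^*)}{g_u(z^*)}\,q'_e.$$
By (8) and (9), $\tilde q_e(z)\simeq_{20a|\mathcal V|m}q_e(z)$ for $z\in\Omega$. Hence $|\tilde q_e-q_e|\le40a|\mathcal V|m/\sqrt\tau$ on $\Omega$. By (ii), $\Omega$ contains a point where $|\tilde q_e-q_e|\ge\gamma\|\tilde q_e-q_e\|$. Therefore
$$\|\tilde q_e-q_e\|\le\xi:=\frac{40a|\mathcal V|m}{\gamma\sqrt\tau}.$$

The families $\tilde q$ and $q'$ have the same path tensors. Each of these tensors is within $(1+\xi)^H-1\le2H\xi$ of the corresponding tensor of $q$. Thus $D(q,q')\le2H\sqrt{|\mathcal P|}\,\xi\le C\zeta$. ∎

### 3.4 The role of the sample

Definition 1 yields an estimate of the same form as [11, Theorem 5]. Let $d_2$ be the smallest Euclidean distance between two $H$-tuples of kernels, after each tuple has been rescaled, by factors of product $1$, so that its kernels have equal sup norms. The metric of [11] is $\Delta_2=(\sum_pd_2(\mathbf w^p,\mathbf w'^p)^2)^{1/2}$. It is proved in [12] (see [11, Theorem 1]) that, for non-zero kernels,
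$$d_2(\mathbf w^p,\mathbf w'^p)\le7\sqrt{Hk}\,\|P(\mathbf w^p)\|_\infty^{1/H-1}\|P(\mathbf w^p)-P(\mathbf w'^p)\|\tag{10}$$
whenever $\|P(\mathbf w^p)-P(\mathbf w'^p)\|_\infty\le\frac12\|P(\mathbf w^p)\|_\infty$.

For inputs $X=(x_1,\dots,x_n)$, put $\chi(X)^2=\min_{j\in\mathbb Z_N}\sum_i|\hat x_i(j)|^2$, where the Fourier transform is unnormalized.

**Corollary 1. Stability in terms of the risk.** *Assume that the taps are $(R,C)$-stable and that $\chi(X)>0$. Let $\|w_e\|_\infty\ge\varepsilon>0$ and $\|w_e\|\le R\|w_f\|$ for all edges $e,f$. Put $\delta=\|F_{\mathbf w}*X-Y\|$ and $\eta=\|F_{\mathbf w'}*X-Y\|$. If $C(\delta+\eta)\le\chi(X)\varepsilon^H/2$, then*
$$\Delta_2\le\frac{7C\sqrt{Hk}}{\chi(X)\,\varepsilon^{H-1}}\,(\delta+\eta).$$

**Proof.** Parseval's identity gives $\chi(X)\|F_{\mathbf w}-F_{\mathbf w'}\|\le\delta+\eta$. Apply Definition 1 at the scale $\min_e\|w_e\|\ge\varepsilon$. Then apply (10) on each path, using $\|P(\mathbf w^p)\|_\infty\ge\varepsilon^H$. ∎

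In particular, $X$ need not have full row rank. One input with non-vanishing Fourier transform is enough.

## 4. Application to fully connected convolutional networks

Let $\mathcal G_{W,H}$ have $W$ leaves, $H-1$ hidden layers of $W$ nodes and one root, with all the edges between consecutive layers. It has $W^H$ paths and $(H-1)W^2+W$ edges.

**Proposition 3. Two channels allow a polynomial length.**

1. *If every hidden node of $\mathcal G$ has at least two incoming edges, stable taps exist for every $N\ge H^3|\mathcal E|k^2$.*
2. *For $\mathcal G_{W,H}$, we have $\sigma=W+\frac1{H-1}$ and $\lambda=W+1$.*

The proof is in Appendix B. Item 2 gives the table of Section 1.1. For $W\ge2$, Item 1 replaces the length $(Wk)^H$ by $H^4W^2k^2$.

The network drawn in Figure 1 of [11] has the same merged graph as $\mathcal G_{2,3}$. The non-overlap condition requires $N\ge8k^3$ for this network, whereas its optimal length is of order $k^{5/3}$.

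The constant of Proposition 2 grows quickly with the depth. At polynomial length and bounded width, at least exponential growth is unavoidable.

**Theorem 6. The cost of overlaps.** *Consider $\mathcal G_{W,H}$ with $k\ge3$. If the taps are $(1,C)$-stable, then*
$$NC^2\ge\exp\Big(\frac{H-1}{972\,W}\Big).$$

The proof is in Appendix C. It only uses kernels with three non-zero entries.

## 5. Conclusion

For non-zero kernels and designed taps, the signal length needed for stable recovery is governed by the strength of the merged graph. When translations are disregarded, the length needed for identifiability is governed by its edge connectivity. Neither exponent is lowered by node permutations or by restricting the kernels to two non-zero entries.

We have not proved a stability estimate modulo translations. We also do not know the smallest exponent compatible with a stability constant independent of $k$. By Theorems 4 and 5, it lies between $\rho$ and $\rho+1$.

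## Appendix A. Proof of Theorem 4

For Items 1 to 3, fix integers $a,b$ with $a/b=\rho$, and sets $J(e)$ as in (3). Dividing all the kernels by $R\varepsilon$ reduces Definition 1 to the normalization of Proposition 2.

**Items 1 and 2.** Let $L^{bd}\ge k$, and use $a$ blocks of $d$ variables. Give the edge $e$ any $k$ monomials that involve only the blocks in $J(e)$ and have degree less than $L$ in each variable. Take
$$\tau=\frac1{M+2},\qquad\gamma=e^{-bdL/\tau}.$$
Since $1-\tau>M\tau$, inequality (4) gives both hypotheses of Proposition 2. By (6) and (7), the taps are
$$\big(R,\ C_1(Re^{bdL/\tau})^{H|\mathcal E|}\big)\text{-stable whenever }N\ge H|\mathcal E|(HL)^{ad}.\tag{11}$$
This argument only uses $a/b\ge\rho$.

For Item 1, take $d=1$ and $L=\lceil k^{1/b}\rceil$. Then $(HL)^a\le(2H)^ak^\rho$ and $L\le k$.

For Item 2, fix $L\ge2$ with $\rho\log H/\log L\le t$, and take $d=\lceil\log k/(b\log L)\rceil$. Then $(HL)^{ad}\le(HL)^ak^{\rho+t}$, and $e^{bdL/\tau}$ is bounded by a fixed power of $k$.

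**Item 3.** Choose an odd prime $L$ with $k^{1/b}\le L\le4k^{1/b}$. Identify $\{0,\dots,L-1\}^b$ with the field $\mathbb F_{L^b}$ by means of a basis. We use the classical parabola $\{(\mathbf n,\mathbf n^2)\}$, see [2, 4]. For $\mathbf n\neq\mathbf n'$, the differences $\mathbf n-\mathbf n'$ and $\mathbf n^2-\mathbf n'^2$ determine $\mathbf n$ and $\mathbf n'$ in the field. The parabola is therefore a Sidon set in $\mathbb Z^{2b}$.

Use the variables $z\in\mathbb T^a$, together with variables $y\in\mathbb T^b$ shared by all the edges. Give the edge $e$ any $k$ of the monomials $z_{J(e)}^{\mathbf n}y^{\mathbf n^2}$. The length required by (6) is
$$H|\mathcal E|(HL)^{a+b}\le H|\mathcal E|(4H)^{a+b}k^{\rho+1}.$$

Every polynomial $f$ on the monomials of an edge satisfies (5). Expanding $|f|^2$ shows that it also satisfies $\mathbb E|f|^4\le2\|f\|^4$. Among these polynomials, choose orthonormal $f_{e,1},f_{e,2}$ whose span contains $q_e$ and $q'_e$. Put
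$$Q=8|\mathcal E|,\qquad\tau=\frac1{64QM},\qquad\gamma=\min\big(\gamma_*(\tau/Q),\tfrac12\big).$$
By Markov's inequality, a uniform $y$ violates at least one of the following conditions with probability at most $3|\mathcal E|/Q+1/4<1$:

- $\mathbb P_z(|q_e(z,y)|<\gamma\|q_e\|)\le\tau$ for all $e$;
- $\mathbb E_z|f_{e,j}(z,y)|^4\le2Q$ for all $e$ and $j=1,2$;
- $\sum_i\mathbb E_z|\Phi_i(q)(z,y)-\Phi_i(q')(z,y)|^2\le4\|F_{\mathbf w}-F_{\mathbf w'}\|^2$.

Fix a $y$ satisfying them all. Fixing $y$ multiplies each coefficient by a number of modulus $1$ and merges no monomials of an edge. It therefore preserves the norms, the inner products on each edge, and $D$.

The first condition is hypothesis (i). By the second, every unit vector $f$ in the span of $f_{e,1}(\cdot,y)$ and $f_{e,2}(\cdot,y)$ satisfies $\mathbb E_z|f|^4\le8Q$. The Paley–Zygmund inequality gives
$$\mathbb P_z\big(|f|^2\ge\tfrac12\big)\ge\frac1{32Q}>M\tau,$$
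which implies (ii). Apply Proposition 2 with $\zeta=2\|F_{\mathbf w}-F_{\mathbf w'}\|$. The resulting constant $2C_1(R/\gamma)^{H|\mathcal E|}$ does not depend on $k$.

**Item 4.** Label the edges by distinct integers $i_e\in\{1,\dots,|\mathcal E|\}$, and put $\kappa=\lceil k^{1/(\lambda-1)}\rceil$. Use $\lambda$ variables $z_0,\dots,z_{\lambda-1}$. Let $A_e$ consist of $k$ exponents $\mathbf n$ with
$$0\le n_j<\kappa\quad(j\ge1),\qquad n_0=\sum_{j=1}^{\lambda-1}i_e^{\,j}(\kappa-1-n_j).$$
The encoding (6) applies with $\ell=\lambda$ and $L=\lambda|\mathcal E|^{\lambda-1}\kappa$. It requires a length at most $ck^{\rho_0}$.

Both $q_e$ and $q'_e$ are homogeneous for the grading in which $z_j$ has weight $i_e^{\,j}$. So are all their factors, since highest and lowest weights add under multiplication.

Assume that $F_{\mathbf w}=F_{\mathbf w'}$ and that $\mathbf w$ is non-degenerate. At every point of the torus where no $q_e$ vanishes, Proposition 1 applies with $\zeta=0$, after a common normalization. Hence no $q'_e$ is zero, and $q'_e/q_e=g_u/g_v$, where the $g_v$ are non-zero real rational functions and $g_o=1$.

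Let $\psi$ be an irreducible real polynomial with at least two monomials. If $\psi$ divides $q_eq'_e$, the difference of any two of its exponents is orthogonal to $(1,i_e,\dots,i_e^{\lambda-1})$. Any $\lambda$ of these Vandermonde vectors form a basis, so this happens for at most $\lambda-1$ edges.

Along every other edge, $\psi$ has the same order in $g_u$ and in $g_v$. These other edges connect $\overline{\mathcal G}$, so $\psi$ has order $0$ in every $g_v$. Each $g_v$ is therefore a constant times a Laurent monomial. Under the encoding (6), multiplication by a monomial is a translation, and we obtain (1). ∎

## Appendix B. Proof of Proposition 3

Consider a partition of the nodes of $\overline{\mathcal G}$ into $m+1$ parts. We count each crossing edge in the part containing its endpoint. In each of the $m$ parts not containing $o$, choose a node of minimal depth. All its incoming edges cross the partition.

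For Item 1, this gives $\sigma\ge2$, hence $\rho\le2$. It remains to apply (11) with $a=2$, $b=d=1$ and $L=k$.

For Item 2, it gives $Wm$ crossing edges. Moreover, some hidden layer has at least $\lceil m/(H-1)\rceil$ nodes outside the part of $o$. Staying in their own channels, these nodes reach the root by edge-disjoint routes. Each route contains an edge entering the part of $o$. There are therefore at least $Wm+\lceil m/(H-1)\rceil$ crossing edges.

This proves $\sigma\ge W+1/(H-1)$ and, with $m=1$, $\lambda\ge W+1$. The partition into singletons attains the first bound. Isolating a node of the last hidden layer attains the second. ∎

## Appendix C. Proof of Theorem 6

On each edge, choose three taps and give them independent uniform values $\pm1/\sqrt3$. All the kernels have norm $1$.

Fix a frequency $j$. Let $v_h\in\mathbb C^W$ collect the Fourier coefficients at $j$ of the impulse responses at depth $h$, with $v_0=(1,\dots,1)$. For $h\le H-2$, condition on $v_h\ne0$ and normalize it so that $\|v_h\|=1$.

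The coordinates of $v_{h+1}$ are independent. Each has the form $\sum_l\epsilon_lu_l$, with independent signs $\epsilon_l$ and vectors $u_l\in\mathbb C=\mathbb R^2$ such that $\sum_l|u_l|^2=1$ and $|u_l|^2\le1/3$. The real Gram matrix of the $u_l$ has trace $1$ and rank at most $2$. Hence
$$\operatorname{Var}\Big|\sum_l\epsilon_lu_l\Big|^2=2\Big(\sum_{l,l'}\langle u_l,u_{l'}\rangle^2-\sum_l|u_l|^4\Big)\ge2\Big(\frac12-\frac13\Big)=\frac13 .$$
Thus $Z=\|v_{h+1}\|^2/W$ has mean $1$ and variance $V\ge1/(3W)$.

Since $Z-1$ has degree $2$ in the signs, Bonami's inequality ([3], [5, Chapter 9]) gives $\mathbb E(Z-1)^4\le81V^2$. By Hölder's inequality, $(\mathbb E|Z-1|)^2\ge V/81$. By the Cauchy–Schwarz inequality,
$$(\mathbb E|Z-1|)^2\le\mathbb E(\sqrt Z-1)^2\;\mathbb E(\sqrt Z+1)^2=4\big(1-(\mathbb E\sqrt Z)^2\big).$$
Therefore $(\mathbb E\sqrt Z)^2\le1-1/(972W)$.

At the root, $\mathbb E(|\hat F_{\mathbf w}(j)|^2\mid v_{H-1})=\|v_{H-1}\|^2$. Iterating over the layers gives
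$$\mathbb E|\hat F_{\mathbf w}(j)|\le\mathbb E\|v_{H-1}\|\le W^{H/2}\exp\Big(-\frac{H-1}{1944W}\Big).$$
Since $\|F_{\mathbf w}\|\le N^{-1/2}\sum_j|\hat F_{\mathbf w}(j)|$, some choice of the signs satisfies
$$\|F_{\mathbf w}\|\le\sqrt N\,W^{H/2}\exp\Big(-\frac{H-1}{1944W}\Big).$$

Define $\mathbf w'$ by multiplying the kernels of depth $H$ by $1+t$. Then $D(\mathbf w,\mathbf w')=tW^{H/2}$ and $\|F_{\mathbf w}-F_{\mathbf w'}\|=t\|F_{\mathbf w}\|$. For small $t>0$, Definition 1 yields $W^{H/2}\le C\|F_{\mathbf w}\|$. Combining the last two inequalities proves the theorem. ∎
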